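# Learning from the Jammer: The Optimal Wideband Throughput of Adaptive UFH

Claude

*Autonomous unpublished manuscript*

***Abstract*—In uncoordinated frequency hopping (UFH), a sender and a receiver with no shared secret and no feedback link use $k_s$ and $k_r$ channels per timeslot against a jammer that blocks $k_j$. Existing adaptive schemes let the receiver learn, but with a uniformly hopping sender no learning rule can guarantee more than $k_sk_r/(4k_j)$ packets per timeslot. We ask what can be guaranteed when the sender's hopping is designed to be learned from. We consider a receiver that hops according to its past gains, and a computationally unbounded jammer that senses the sender on the channels it jams but does not observe the receiver. We prove that the supremum of the throughput, over all protocols and all numbers of channels, is exactly $\min\{k_r,\ k_s/(\lfloor k_j/k_r\rfloor+1)\}$. For strong jammers this approaches four times the uniform rate. Our protocol forces the jammer to reveal, through the packets it destroys, the secret shares that the receiver needs to escape it. We also characterize the guarantees that one protocol can offer against jammers of bounded but unknown strength. The upper bounds hold for every number of channels, while the constructions require that number to be large.**

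***Index Terms*—Anti-jamming, uncoordinated frequency hopping, secret sharing, traitor tracing, throughput.**

## I. Introduction

Frequency hopping protects a wireless link only if the receiver can predict the sender's channels better than the jammer can. A pre-shared secret provides this advantage, but a sender that broadcasts to unknown receivers has no such secret. Uncoordinated frequency hopping (UFH) [2], [3] therefore lets both nodes hop at random and relies on chance meetings.

Wang, Xu, Ren and Li [1] formulated UFH as a game among a sender, a receiver and an adaptive jammer. They gave the receiver a bandit algorithm that competes with the best fixed set of channels, and later work extended this guarantee [4]. Regret, however, is measured against whatever the sender and the jammer leave available. If both hop uniformly over $n$ channels, every receiver obtains at most

$$\frac{k_sk_r(n-k_j)}{n^2}\le\frac{k_sk_r}{4k_j}\tag{1}$$

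packets per timeslot in expectation. The best choice is then $n=2k_j$ [1, Sec. IV], and neither learning nor additional spectrum helps.

This leaves a question about the sender: *can it hop so that the receiver's learning pays off, although the jammer has more antennas and learns from the same kind of observations?* We show that it can, and we determine by exactly how much when spectrum is plentiful. The receiver's advantage is that it observes the effects of the jammer, while the jammer does not observe the receiver. In the model of Section II, our contributions are as follows.

1. We prove that the optimal throughput, with the number of channels unrestricted, is
$$\min\Big\{k_r,\ \frac{k_s}{\lfloor k_j/k_r\rfloor+1}\Big\}.$$
For single-antenna nodes, this replaces $1/(4k_j)$ by $1/(k_j+1)$. The protocol puts no hopping information in its packets and does not limit the jammer's computation.

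2. We show that the guarantees of any protocol against $0,k_r,2k_r,\dots$ jamming antennas sum to at most $k_s$. Conversely, every finite nonincreasing sequence of guarantees that obeys this inequality and is bounded by $k_r$ is approached as $n\to\infty$.

3. We give an enhanced algorithm for known $k_j$. For fixed $k_s,k_r$ and $\epsilon$, it comes within a factor $1-\epsilon$ of the optimum using $\max\{n_0,k_j^5\}$ channels, where $n_0$ is a large constant.

*Organization.* Section II sets out the model and our tools. Section III presents the two algorithms, and Section IV proves their optimality. Section V compares the resulting rates with (1). Section VI reviews related work, and Section VII concludes. The algorithms are analyzed in Appendix A.

## II. Network Models and Problem Formulation

### A. System Model

The nodes have a common clock and $n$ orthogonal channels. In timeslot $t$ the sender transmits one packet on each channel of a set $X_t$ with $|X_t|\le k_s$. The receiver listens on a set $Y_t$ with $|Y_t|\le k_r$. It obtains a *gain* on each unjammed channel of $X_t\cap Y_t$, and it need not be able to distinguish a jammed channel from an idle one.

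The nodes use independent private randomness. The sender observes nothing, and the receiver chooses $Y_t$ from its past choices and gains. Packet contents play no role in hopping. As in [1], we assume that forged and replayed packets are rejected.

### B. Attack Model

In timeslot $t$ the jammer occupies a set $Z_t$ with $|Z_t|\le k_j$ and jams any subset of it. After the timeslot it learns $X_t\cap Z_t$. It knows the protocol and has unlimited memory and computing power. This includes the oblivious and adaptive jammers of [1, Sec. II-B], with scanning counted among the $k_j$ channels.

*Discussion.* Two limits of this model matter. First, the receiver is passive and unobserved. Our constructions do not cover a jammer that is also told where the receiver listened, as in the simulations of [1]. Second, the receiver steers by gains alone. If it may also steer by packet contents, our results remain valid provided that the jammer can read the packets on the channels it jams. We make no optimality claim when only the receiver can read them.

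### C. Secret Sharing, Hashing and Tracing

*Secret sharing* [6]. Let $\varphi$ be a uniformly random polynomial of degree less than $i$ over a finite field. Its values at $i$ distinct nonzero points determine $\varphi(0)$. Given fewer such values, $\varphi(0)$ is uniform.

*Hashing.* For $o\in\{0,1\}^W$ and a uniform seed $(y,z)\in GF(2^{B+2\kappa})^2$, let $h_{y,z}(o)$ be the first $B$ bits of $z\sum_t o_ty^{t-1}$. Distinct inputs collide with probability at most $2^{-B}(1+W4^{-\kappa})$. We use the leftover hash lemma (see [11]) in the following form. If $O$ is independent of the seed and takes no value with probability above $p$, then the pair (seed, hash of $O$) is within total variation distance

$$\tfrac12\sqrt{2^Bp+W4^{-\kappa}}\tag{2}$$

of uniform. Indeed, the collision probability of the pair is at most $1+2^Bp+W4^{-\kappa}$ times that of the uniform law, and (2) follows by Cauchy–Schwarz.

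*Tracing.* We need the following random code, of a kind familiar from traitor tracing [7], [8]. Write $[L]=\{1,\dots,L\}$.

**Lemma 1:** For every integer $H\ge1$ and every $\gamma\in(0,1/2)$ there are integers $c,\beta$ with the following property. If $\mathcal D$ is a finite set with $|\mathcal D|\ge2$ and $L\ge c\log_2|\mathcal D|$, then there are patterns $P(w)\subseteq[L]$, $w\in\mathcal D$, such that:

(a) $|P(w)|\ge(1-2\gamma)L$ for all $w$.

(b) For every $J\subseteq[L]$ with $|J|>\gamma L$ and every $\mathcal D'\subseteq\mathcal D$, there is a list of at most $\beta$ elements of $\mathcal D'$ that meets every *cover* of $J$. Here a cover is a set $S\subseteq\mathcal D'$ with $|S|\le H$ and $J\subseteq\bigcup_{w\in S}P(w)$.

*Proof:* Choose $s$ with $(1-\gamma^H)^s\le\gamma/2$, and set $\beta=sH$ and $c=\lceil2(\beta+2)/\gamma^2\rceil$. Put each position in each pattern independently with probability $1-\gamma$.

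Fix disjoint nonempty sets $S_1,\dots,S_s\subseteq\mathcal D$ of size at most $H$. A position lies in all $s$ unions $\bigcup_{w\in S_j}P(w)$ with probability at most $\gamma/2$. By Hoeffding's inequality, more than $\gamma L$ positions do so with probability at most $e^{-\gamma^2L/2}$. There are at most $|\mathcal D|^\beta$ choices of the sets. Also, (a) fails for a given $w$ with probability at most $e^{-2\gamma^2L}$. These probabilities sum to at most $1/2$, so we can fix patterns for which none of the events occurs.

Given $J$ and $\mathcal D'$, take a maximal family of pairwise disjoint covers. It has fewer than $s$ members. By maximality, its union meets every cover and is the required list. ■

### D. Optimal Throughput: The Problem Formulation

A protocol $\Pi$ specifies $n$ and the strategies of both nodes. Let $\widehat G_T$ be the total gain in $T$ timeslots. The *throughput* of $\Pi$ is

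$$\rho(\Pi,k_j)=\liminf_{T\to\infty}\ \inf_{\text{jammers}}\ \frac{\mathbb E\,\widehat G_T}{T}.$$

Our aim is to find $C(k_s,k_r,k_j)=\sup_\Pi\rho(\Pi,k_j)$. Table I lists the notation used below.

**TABLE I. Main Notation**

| Symbol | Definition |
|---|---|
| $m=\lfloor k_j/k_r\rfloor$ | number of receivers the jammer can imitate |
| $H$, $v_i$ | number of levels, and packet rate of level $i$ |
| $\kappa=\lfloor\log_2n\rfloor$ | bit length of the field $\mathbb F=GF(2^\kappa)$ |
| $x=\lfloor n^{1/25}\rfloor$ | scale parameter |
| $Q=x^{12}$ | number of bands, and length of a cycle |
| $W=x^{18}$ | length of Stage 1 |

## III. The Proposed Approach: Learning from the Jammer

### A. Solution Overview

The sender divides its packets among the *levels* of a *ladder*. Finding a channel of level $i$ requires $i$ secret shares. A short opening stage distributes the shares so that $k_r$ antennas are needed to collect one set of them. The receiver thus gets one set, and the jammer gets at most $m$. The jammer cannot find level $m+1$, but at first the receiver can find only level 1.

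The shares are designed to leak when they are used for jamming. Each set omits a few channels of each level, and *the positions of these omissions encode the same set's shares for all higher levels*.

Suppose that the receiver is on level $i$, with its own set and $i-1$ of the jammer's. To jam that level, the jammer must use at least one further set, and the pattern of lost packets reveals one such set, up to a short list of candidates. The receiver then has $i+1$ sets and moves up. Because its own set stays private, it can reach one level more than the jammer.

### B. A Ladder Algorithm for UFH

Fix $\epsilon\in(0,1)$ and rates $k_r\ge v_1\ge\dots\ge v_H>0$ with $\sum_iv_i\le k_s$. Set $\gamma=\epsilon/(8H+4)$ and take $c,\beta$ from Lemma 1. Identify $\mathbb F$ with a set of channels. Fix $Q$ disjoint *bands* of $k_r$ channels each, named by distinct nonzero elements of $\mathbb F$.

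*Levels and shares.* Put $d_{H+1}=1$, and for $i=H,\dots,1$ put

$$L_i=c\kappa d_{i+1},\qquad d_i=d_{i+1}+L_i.$$

All these numbers are at most $d_1=(1+c\kappa)^H$, which is polylogarithmic in $n$. Lemma 1 provides public patterns $P_i(w)\subseteq[L_i]$ for $w\in\mathbb F^{d_{i+1}}$.

Level $i$ consists of $L_i$ *lanes*. For each lane $\lambda$, the sender draws an independent uniform polynomial $\varphi_{i,\lambda}$ of degree less than $i$. The lane uses channel $\varphi_{i,\lambda}(0)$. For each band $a$, define $D_{a,H+1}=a$ and

$$D_{a,i}=\big(D_{a,i+1},\,(s_\lambda)_{\lambda\in[L_i]}\big)\in\mathbb F^{d_i},\qquad
s_\lambda=\begin{cases}\varphi_{i,\lambda}(a)&\text{if }\lambda\in P_i(D_{a,i+1}),\\0&\text{otherwise.}\end{cases}\tag{3}$$

In the first case we say that $a$ *holds* the lane. The secret of band $a$ is $\sigma_a=D_{a,1}$, and $B$ denotes its length in bits.

*Schedule.* In a *cycle* of $Q$ timeslots, each lane of level $i$ is sent $r_i=\lfloor v_iQ/L_i\rfloor$ times. List these transmissions level by level and lane by lane, and place the $j$-th in timeslot $j\bmod Q$. The list has at most $k_sQ$ entries, each level has at most $k_rQ$, and for large $n$ each lane has at most $Q$. Hence a timeslot contains at most $k_s$ transmissions, at most $k_r$ from one level, and at most one from one lane. This timing is public, but the channels are not.

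*Hypotheses.* For a word $w\in\mathbb F^{d_i}$, let $w^-$ be its first $d_{i+1}$ coordinates and $w[\lambda]$ its $\lambda$-th remaining coordinate. Its first coordinate is its *name*.

A *hypothesis* of level $i$ is a tuple $(w_1,\dots,w_i)$ of such words with distinct names. Its *usable* lanes are those in $\bigcap_jP_i(w_j^-)$. For a usable lane $\lambda$, it predicts a channel by interpolating the $i$ points $(\text{name of }w_j,\ w_j[\lambda])$ and evaluating at 0. The hypothesis is *proper* if its predicted channels are distinct.

---

**Algorithm 1** A ladder algorithm for UFH

The following *frame* is repeated with fresh randomness.

**Initialization.** The sender draws the polynomials. The receiver picks a uniform band $b$ and listens on it throughout Stages 1 and 2.

**Stage 1** ($W$ timeslots). In each timeslot the sender draws one of the $Qk_r$ band channels uniformly. It transmits there with probability $1/2$ and is otherwise silent. Let $O_a\in\{0,1\}^W$ mark the timeslots in which it transmitted in band $a$.

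**Stage 2.** For each band $a$, the sender draws a hash seed and computes the *pad* $h(O_a)$. The message for $a$ consists of the seed and $\sigma_a\oplus h(O_a)$.

Each bit position is given a block of $\kappa Q$ timeslots. In each of them the sender draws a uniform band channel, and transmits there if and only if that band's current bit is 1. The receiver reads a 1 if it has a gain in the block. From these bits and its Stage 1 gains it computes its copy of $\sigma_b$.

**Stage 3** ($x^7$ cycles). The sender follows the schedule. The receiver keeps a first-in, first-out queue, initially containing $(D_{b,1})$. Only proper hypotheses are admitted, and the receiver idles if the queue is empty. In each cycle:

1. Let $(w_1,\dots,w_i)$ be the head of the queue. Listen to each scheduled transmission of each usable lane on its predicted channel.
2. Let $J$ be the set of usable lanes on which some transmission gave no gain. If $|J|\le\gamma L_i$, keep the hypothesis.
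3. Otherwise the hypothesis *fails* and is removed. If $i<H$, apply Lemma 1(b) to $J$ and the words of $\mathbb F^{d_{i+1}}$ whose names do not occur in the hypothesis. For each listed word $w$, append $(w_1^-,\dots,w_i^-,w)$ to the queue.

---

**Theorem 2:** Fix $k_s,k_r,\epsilon$ and $v_1,\dots,v_H$ as above. For all sufficiently large $n$, Algorithm 1 has throughput at least $(1-\epsilon)v_{m+1}$ against every jammer with $m=\lfloor k_j/k_r\rfloor<H$. The same bound holds for the expected gain per timeslot in each frame, conditional on all earlier frames.

*Proof:* See Appendix A. ■

Neither node needs to know $k_j$. The jamming itself drives the receiver to a suitable level.

### C. An Enhanced Algorithm

The length of a secret is exponential in $H$, so taking $H=m+1$ is costly against a strong jammer. When $k_j$ is known, we can instead scatter the jammer's shares over many short ladders.

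---

**Algorithm 2** An enhanced algorithm for UFH

Set $\delta=\epsilon/4$ and $H=\lceil\delta^{-3}\rceil$.

If $m<\max\{k_s,H/\delta\}$, run Algorithm 1 with $m+1$ levels, each of rate $\min\{k_r,k_s/(m+1)\}$. Otherwise, modify it as follows.

1. Use $N=\lceil m/((1-\delta)H)\rceil$ independent ladders of height $H$. Give every level the rate $k_s/(NH)$, and schedule all $NH$ levels together as before.
2. Assign each band independently to a uniform ladder. Its secret consists of that ladder's index and its word (3) for that ladder.
3. The receiver runs Stage 3 on the ladder of its own band.

---

**Theorem 3:** For all $k_s,k_r$ and $\epsilon\in(0,1)$ there is an $n_0$ such that, for every $k_j$ and every $n\ge\max\{n_0,k_j^5\}$, Algorithm 2 has throughput at least $(1-\epsilon)\min\{k_r,k_s/(m+1)\}$.

*Proof:* See Appendix A. ■

## IV. Performance Analysis

### A. An Upper Bound for All Protocols

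A jammer can imitate the receiver, but the receiver may react to being imitated. We account for this with a sequence of copies, each of which is jammed by all the earlier ones.

**Theorem 4:** Every protocol $\Pi$, on any number of channels, satisfies

$$\sum_{i\ge0}\rho(\Pi,ik_r)\le k_s.$$

*Proof:* Draw the sender's sequence $(X_t)$ once, and run copies $R_0,\dots,R_M$ of the receiver with independent randomness. Let $Y_t^i$ be the set chosen by $R_i$, and put $Z_t^i=\bigcup_{u<i}Y_t^u$. Give $R_i$ gains on exactly the channels

$$(X_t\cap Y_t^i)\setminus Z_t^i.\tag{4}$$

Let the jammer $\mathcal J_i$ simulate $R_0,\dots,R_{i-1}$ and jam $Z_t^i$. It occupies at most $ik_r$ channels. It can carry out the simulation because $X_t\cap Z_t^i$ determines the gains of all those copies. Since the sender receives no feedback, $R_i$ has exactly the law of the real receiver facing $\mathcal J_i$.

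The sets (4) are disjoint subsets of $X_t$. Hence, for every $T$,

$$\sum_{i=0}^M\mathbb E_{\mathcal J_i}\widehat G_T\le k_sT.\tag{5}$$

Divide by $T$, take lower limits, and let $M\to\infty$. ■

If the jammer reads the packets on $Z_t$, it can pass them to its copies. This gives the extension mentioned in Section II-B.

**Theorem 5:** For all $k_s,k_r\ge1$ and $k_j\ge0$,

$$C(k_s,k_r,k_j)=\min\Big\{k_r,\ \frac{k_s}{\lfloor k_j/k_r\rfloor+1}\Big\}.$$

*Proof:* Throughput is at most $k_r$ and is nonincreasing in $k_j$. Theorem 4 therefore gives $(m+1)\rho(\Pi,k_j)\le k_s$. Theorem 3 gives the matching lower bound. ■

### B. With Unknown Jamming Strength

*Definition 1:* A sequence $v_1\ge\dots\ge v_H>0$ is *achievable* if, for every $\epsilon>0$, a single protocol has throughput at least $(1-\epsilon)v_{\lfloor k_j/k_r\rfloor+1}$ for all $k_j<Hk_r$.

**Theorem 6:** Such a sequence is achievable if and only if $v_1\le k_r$ and $\sum_iv_i\le k_s$. In particular, if $k_s\le k_r$, the supremum of the fraction of $C(k_s,k_r,k_j)$ that one protocol can guarantee for all $k_j<Hk_r$ is

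$$\Big(1+\frac12+\dots+\frac1H\Big)^{-1}.$$

*Proof:* Necessity follows from Theorem 4 and the bound $\rho\le k_r$. Sufficiency is Theorem 2. For the last statement, apply the criterion to $v_i=\alpha k_s/i$. ■

### C. With Fountain Codes

As in [1], performance can also be measured by delivery time. With an ideal fountain code, we count a message as delivered once $l$ packets have been received. Write $C=C(k_s,k_r,k_j)$.

**Theorem 7:** Fix $k_s,k_r,k_j$ and $\epsilon\in(0,1)$. For sufficiently large fixed $n$, some protocol delivers the message within $(1+\epsilon)l/C$ timeslots against every jammer, with probability tending to 1 as $l\to\infty$. For every protocol, some jammer keeps the probability of delivery within $(1-\epsilon)l/C$ timeslots at most $1-\epsilon$.

*Proof:* Apply Theorem 2 with $m+1$ rates equal to $C$ and accuracy $\epsilon/4$. The gain of a frame is bounded, and its conditional mean is at least $(1-\epsilon/4)C$ per timeslot. Azuma's inequality gives the first claim. For the second, (5) shows that for each $T$ some jammer forces $\mathbb E\widehat G_T\le CT$. Markov's inequality completes the proof. ■

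### D. Parameter Analysis

*1) Impact of the number of channels:* Uniform UFH deteriorates beyond $n=2k_j$, whereas the rate $C$ is approached as $n$ grows. We do not determine the optimum for a given small $n$.

*2) Impact of the jammer's antennas:* Only $\lfloor k_j/k_r\rfloor$ matters. In the wideband limit, a jammer with $k_j<k_r$ costs nothing, and one with $2k_r-1$ antennas does no more harm than one with $k_r$.

*3) Impact of the sender's antennas:* If $k_s\ge(m+1)k_r$, almost every listening attempt can succeed. If $k_s=k_r=k_j$, the adaptive approximation ratio, measured against $\min\{k_s,k_r,n-k_j\}$ packets per timeslot, tends to 4 in [1, Sec. IV-D]. By Theorem 7, its optimal wideband value is 2.

## V. Numerical Comparison

Table II evaluates (1) and Theorem 5, including the setting $k_s=k_r=3$ used in [1]. These are values of the formulas, and no simulation is involved. Each scheme is given its best number of channels: $2k_j$ for uniform UFH, and the wideband limit for ours.

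**TABLE II. Guaranteed Packets per Timeslot**

| $(k_s,k_r,k_j)$ | Uniform UFH | Optimum $C$ | Ratio |
|---|---|---|---|
| $(1,1,1)$ | $1/4$ | $1/2$ | 2 |
| $(1,1,7)$ | $1/28$ | $1/8$ | 3.5 |
| $(3,3,3)$ | $3/4$ | $3/2$ | 2 |
| $(3,3,5)$ | $9/20$ | $3/2$ | 3.33 |
| $(3,3,7)$ | $9/28$ | $1$ | 3.11 |
| $(3,3,9)$ | $1/4$ | $3/4$ | 3 |

For fixed $k_s$ and $k_r$, the ratio tends to 4 as $k_j\to\infty$.

*Discussion.* The constant $n_0$ given by our proof is very large, and the lists of Lemma 1 are found by exhaustive search. The algorithms establish the limit, but they are not practical as they stand.

## VI. Related Work

### A. Anti-jamming communication without a shared secret

Strasser et al. introduced UFH and studied its efficiency [2], [3]. Wang et al. [1] and Zhou and Jiang [4] optimize the receiver's regret. Even optimal regret bounds [17] leave (1) unchanged when the sender is uniform. Zhou and Jiang also note that a jammer can mimic the receiver's algorithm. Theorem 4 develops this idea into a tight bound by nesting the copies.

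The closest earlier protocol we know is the uncoordinated seed disclosure of Liu et al. [5]. There the sender announces a hopping seed in the hope that the receiver catches it and the jammer does not. If each antenna catches the seed independently with probability $p$, this succeeds for a single-antenna receiver with probability $p(1-p)^{k_j}<1/(ek_j)$. Our rate $1/(k_j+1)$ is higher because the receiver also uses what the jammer has caught.

Meier et al. [13] study discovery time when the number of jammed channels is unknown, whereas Theorem 6 concerns long-run throughput. Emek and Wattenhofer [14] obtain essentially full capacity in a different model of a scanning adversary. Theorem 4 excludes this in our model when $k_j\ge k_r\ge k_s$. Wiese and Papadimitratos [15] study hopping over noisy channels against a jammer that does not listen to the sender.

### B. Traitor tracing and privacy amplification

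Identifying a member of a coalition from its behavior is the subject of traitor tracing and fingerprinting [7], [8]. Digital signets [9] make the misuse of a key expose its owner's sensitive data, and Nishimaki et al. [10] embed arbitrary recoverable information in traceable keys. We borrow this principle. In (3), the embedded information is the owner's shares for higher thresholds, so tracing lets a passive receiver escape without anyone being revoked.

Stages 1 and 2 combine privacy amplification [11] with the idea behind radio resource testing [12], namely that a limited number of radios can sustain only a limited number of identities. Signalling by transmission and silence under jamming appears in [16].

## VII. Conclusion

We determined the optimal wideband throughput of one-way UFH, for a receiver that learns from its gains and a jammer that senses the channels it jams but does not observe the receiver. The upper bound comes from a jammer that runs nested copies of the receiver. It is met by a protocol in which jamming gives away the shares needed to evade it. The optimum for small $n$, and an efficient receiver that approaches the wideband limit, remain open.

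## Appendix A: Proofs of Theorems 2 and 3

We treat both algorithms together, with $N=1$ for Algorithm 1. The parameters $k_s,k_r,H,\gamma$ are fixed, $n\to\infty$, and $k_j\le n^{1/5}$. Thus $k_j$ and $N$ are $O(x^5)$, $2^\kappa\ge x^{25}/2$, and $B$ is polylogarithmic in $n$. All error terms are uniform in $k_j$ and in the jammer. Stages 1 and 2 take $O(x^{18})$ timeslots, and Stage 3 takes $x^{19}$.

The nodes use fresh randomness in each frame. After conditioning on earlier frames and on the jammer's randomness, it suffices to analyze one frame against a deterministic jammer.

Let $V$ be the jammer's observations in Stage 1. A band is *watched* in timeslot $t$ if it is contained in $Z_t$. Put $\eta=1/(m+2)$, and let $A$ be the set of bands watched in more than $(1-\eta)W$ timeslots of Stage 1. This set is determined by $V$. At most $m$ bands are watched at once, so $|A|\le m/(1-\eta)<m+1$. Hence $|A|\le m$.

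**Lemma 8:** With probability $1-o(1)$, we have $b\notin A$ and the receiver recovers $\sigma_b$.

*Proof:* The band $b$ is independent of everything the sender and the jammer do. Thus $\mathbb P[b\in A]\le m/Q=o(1)$.

In each timeslot of Stages 1 and 2, the drawn channel is independent of $Z_t$. It lies in both $Z_t$ and band $b$ with probability at most $k_j/Q^2$. The probability that this ever happens is $O(x^{18+5-24})=o(1)$.

A given block of Stage 2 never draws band $b$ with probability at most $e^{-\kappa}$, and there are polylogarithmically many blocks. Outside these events, the receiver observes $O_b$ and its message correctly. ■

Define the *ideal experiment* by replacing the pad of every band outside $A$ with an independent uniform string.

**Lemma 9:** The joint law of $V$, the seeds and the pads differs between the real and ideal experiments by $o(1)$ in total variation.

*Proof:* Fix a band $a$. Call a timeslot of Stage 1 *open* if $a$ is not watched, the jammer senses nothing, and no other band is used. Let $e_t$ indicate that $a$ is not watched, and let $s_t$ indicate that the sender is silent. Every timeslot with $e_ts_t=1$ is open.

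The partial sums of $e_t(s_t-1/2)$ form a martingale with increments bounded by $1/2$. If $a\notin A$, then $\sum_te_t\ge\eta W$. Azuma's inequality therefore gives

$$\mathbb P[a\notin A\text{ and fewer than }\eta W/4\text{ timeslots are open}]\le e^{-\eta^2W/8}=e^{-\Omega(x^8)}.\tag{6}$$

Now condition on $V$ and on $O_{a'}$ for all $a'\ne a$. This fixes $A$, every $Z_t$ in Stage 1, and the open timeslots. The conditioning is an intersection of constraints on individual timeslots, so the sender's choices remain independent.

In an open timeslot, let $u\in[k_r]$ be the number of unoccupied channels of $a$. The corresponding bit of $O_a$ equals 1 with probability $u/(Qk_r+u)$. If at least $\eta W/4$ timeslots are open, every value of $O_a$ thus has conditional probability at most

$$p=\Big(1-\frac1{Qk_r+1}\Big)^{\eta W/4}=e^{-\Omega(x)}.$$

Go through the bands one at a time, replacing the pad if the band is outside $A$. At the step for $a$, all other seeds and pads are functions of the conditioning and of randomness independent of $O_a$ and its seed. By (2) and (6), this step changes the joint law by at most

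$$e^{-\Omega(x^8)}+\tfrac12\sqrt{2^Be^{-\Omega(x)}+W4^{-\kappa}}=O(x^{-16}).$$

There are $Q=x^{12}$ steps. ■

Call a lane of level $i$ *exposed* if it is held by at least $i$ bands of $A$ assigned to its ladder.

**Lemma 10:** With probability $1-o(1)$, all lanes have distinct channels, and no transmission of an unexposed lane is jammed.

*Proof:* There are at most $Nd_1$ lanes, with independent uniform channels. Two of them coincide with probability at most $(Nd_1)^2/2^\kappa=o(1)$.

The second event is determined by $V$, the seeds, the pads, and sender randomness independent of these. By Lemma 9, we may estimate its probability in the ideal experiment.

Condition on $V$, all Stage 2 messages and channel draws, and the secrets $\sigma_a$ for $a\in A$. This determines the jammer's state at the start of Stage 3. Stage 1 is independent of the polynomials, and all other secrets are masked by independent uniform pads. So the only information about the polynomials comes from the secrets of $A$.

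Fixing these secrets fixes which lanes each $a\in A$ holds, and it prescribes $\varphi_{i,\lambda}(a)$ on exactly those lanes. Conversely, given the ladder assignments of $A$, these prescribed values reproduce the secrets, by descending induction on $i$ in (3). Each polynomial is therefore uniform subject to its prescribed values. It follows that the channel of an exposed lane is determined, while that of an unexposed lane is uniform on $\mathbb F$.

Consider a fictitious Stage 3 in which only exposed lanes are sent. The sets $Z_t'$ that the jammer occupies in it are determined by the conditioning. The probability that some $Z_t'$ contains the channel of an unexposed lane scheduled in timeslot $t$ is at most

$$x^{19}k_sk_j/2^\kappa=O(1/x).$$

Outside this event, induction on $t$ shows that the jammer has the same observations in the actual and fictitious stages. Then $Z_t=Z_t'$ throughout, and no transmission of an unexposed lane is jammed. ■

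Let $A'$ be the set of bands in $A$ assigned to the receiver's ladder, and put $m'=|A'|$.

**Lemma 11:** Suppose that the events of Lemmas 8 and 10 occur and that $m'<H$. Then all but at most $\sum_{i=0}^{H-1}\beta^i$ cycles have gain at least $(1-\epsilon/4)(v_{m'+1}Q-d_1)$.

*Proof:* Call a hypothesis *genuine* if it has the form

$$(D_{b,i},D_{a_1,i},\dots,D_{a_{i-1},i})$$

with distinct $a_1,\dots,a_{i-1}\in A'$. Its level is at most $m'+1$. It predicts every usable lane correctly, and so it is proper. The initial hypothesis is genuine.

Suppose that a genuine hypothesis of level $i$ fails. Every lane in $J$ has had a transmission jammed, so it is exposed. In particular $i\le m'<H$. Each such lane is held by at least $i$ members of $A'$, at least one of which is outside $\{a_1,\dots,a_{i-1}\}$. Thus

$$S=\{D_{a,i+1}:a\in A'\setminus\{a_1,\dots,a_{i-1}\}\}$$

satisfies $J\subseteq\bigcup_{w\in S}P_i(w)$ and $|S|\le H$. Since $b\notin A$, none of its names occurs in the hypothesis. By Lemma 1(b), the receiver's list meets $S$, so a genuine hypothesis of level $i+1$ enters the queue.

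The queue therefore always contains a genuine hypothesis. Levels are nondecreasing along the queue, so its head has level at most $m'+1$. Each hypothesis has at most $\beta$ children, so at most $\sum_{i=0}^{H-1}\beta^i$ cycles end in failure.

Consider any other cycle, whose hypothesis has level $i\le m'+1$ and need not be genuine. By Lemma 1(a), at least $(1-2H\gamma)L_i$ lanes are usable. All but at most $\gamma L_i$ of them give a gain at every scheduled transmission. These gains are distinct because the hypothesis is proper. The total is at least

$$(1-(2H+1)\gamma)L_ir_i\ge(1-\epsilon/4)(v_{m'+1}Q-d_1).\qquad■$$

*Proof of Theorem 2:* Here $m'\le m<H$, and $k_j<Hk_r\le n^{1/5}$ for large $n$. By Lemmas 8, 10 and 11, with probability $1-o(1)$ the frame has gain at least

$$(1-\epsilon/4-o(1))\,v_{m+1}x^{19}.$$

Its length is $(1+o(1))x^{19}$. This proves the bound for each frame, and hence for the throughput. ■

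*Proof of Theorem 3:* The finitely many cases with $m<\max\{k_s,H/\delta\}$ follow from Theorem 2. In the remaining cases,

$$k_s\le m\le NH\le\frac m{1-\delta}+H\le\frac m{(1-\delta)^2}.$$

The common rate $v=k_s/(NH)$ is therefore at most $k_r$, so the schedule is feasible. Also $v\ge(1-\delta)^2k_s/m=\Omega(x^{-5})$, which gives $d_1=o(vQ)$.

The ladder assignments are independent of $A$ and $b$. Given $A$ and $b\notin A$, the number $m'$ is thus binomial, with mean at most $(1-\delta)H$ and variance at most $H$. By Chebyshev's inequality, $m'\ge H$ with probability at most $1/(\delta^2H)\le\delta$.

By Lemmas 8, 10 and 11, the expected gain per timeslot is at least

$$(1-\delta)^2(1-o(1))\,v\ge\big((1-\delta)^4-o(1)\big)\frac{k_s}m.$$

Since $(1-\delta)^4>1-\epsilon$ and the error term is uniform over $k_j\le n^{1/5}$, the theorem follows. ■
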